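# Look-Ahead versus Set Size in On-Line Set-Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line set-covering when each arriving item shows the ball of radius $r$ around it in the incidence graph of the final instance. Radii 1 and 2 are the models of Ausiello, Bourgeois, Giannakos and Paschos. We consider unweighted instances with sets of size at most $\Delta$ and no bound on the number of items or sets. For $k=\lfloor r/2\rfloor\ge1$, the best competitive ratio for fractional covers is $\Theta(\Delta^{1/(k+1)})$, with absolute constants. The same holds for integral covers up to a factor $k+1$, which settles every fixed radius. For every fixed $\alpha>1$, the least radius that allows an $\alpha$-competitive fractional algorithm is
$$(2+o(1))\,\frac{\ln\Delta}{\ln\alpha-1+1/\alpha}\qquad(\Delta\to\infty).$$
The algorithms are deterministic and, for odd radii, also handle weights. The lower bounds hold for randomized algorithms with unlimited time and memory, on instances whose size comes from Ramsey's theorem.

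*Key words:* on-line algorithm, set-covering, look-ahead, locality, competitive ratio

## 1. Introduction

A hospital pharmacy must sign a contract with a wholesaler whenever a doctor prescribes a drug that it cannot yet obtain, and it wants to sign few contracts. Before signing, it can make enquiries. It can ask which wholesalers carry the drug, then ask for their catalogues, then find out who else carries the drugs in those catalogues, and so on. How much is each round of enquiries worth?

Ausiello, Bourgeois, Giannakos and Paschos [4] answered this question for the first two rounds. With $n$ items, the best deterministic competitive ratio is $\Theta(n)$ when only the names of the sets are given, and $\Theta(\sqrt n)$ when their contents are given too. In the second case their greedy algorithm achieves $\sqrt{2\Delta}$, where $\Delta$ is the largest size of a set. The off-line greedy algorithm achieves $1+\ln\Delta$ [8]. Neither of these two guarantees depends on the size of the instance.

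In this paper we determine how guarantees of this kind improve with further look-ahead. The main difficulty lies in the lower bounds. An on-line algorithm remembers every neighbourhood that it has seen and can piece them together, so it is not enough for two items to have identical neighbourhoods. We overcome this by hiding the optimal cover in the times at which the parts of the instance become visible.

## 2. Preliminaries and Related Work

An instance consists of a ground set $C$ of $n$ items and a family $\mathcal S$ of named subsets that covers $C$. Different names may have the same content. Every set has at most $\Delta\ge2$ items, and the algorithm knows $\Delta$. Set $S$ has a weight $w(S)>0$, equal to 1 unless stated otherwise. The *incidence graph* joins each item to the sets containing it.

All items arrive, one at a time. In model $\mathcal M_r$, an arriving item $e$ shows the subgraph induced by the vertices within distance $r$ of $e$, with names and weights. Thus $\mathcal M_1$ and $\mathcal M_2$ are the models of [4].

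A *fractional* algorithm maintains amounts $z_S\ge0$ that never decrease. It must have $\sum_{S\ni e}z_S\ge1$ before the next item arrives, and it pays $\sum_Sw(S)z_S$. An *integral* algorithm has $z_S\in\{0,1\}$. Any set seen so far may be bought. This gives no extra power, since a purchase can be postponed until an item of the set arrives.

The *competitive ratio* is the supremum of the expected cost divided by the optimum, over instances and arrival orders fixed in advance. Our lower bounds use the integral optimum $\mathrm{opt}$ and our upper bounds use the fractional optimum $\mathrm{opt}^*\le\mathrm{opt}$. All of them therefore hold for either benchmark.

Let $k\ge1$ and
$$\varphi(\alpha)=\ln\alpha-1+1/\alpha .$$
This function increases from $0$ to $\infty$ on $[1,\infty)$.

We first show that every algorithm for $\mathcal M_{2k+1}$ has ratio at least $\Delta^{1/(k+1)}/162$ (Theorem 1). We then prove a sharp lower bound for $k$ proportional to $\ln\Delta$ (Theorem 2). Next we give two algorithms for $\mathcal M_{2k}$. The integral one has ratio $1+(k+1)(\Delta^{1/(k+1)}-1)$ (Proposition 2). The fractional one has ratio $\alpha$, where $\ln\alpha+k\varphi(\alpha)=\ln\Delta$, and it matches both lower bounds (Theorem 3).

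The standard on-line model is due to Alon et al. [3], who obtain ratio $O(\log m\log n)$ for $m$ sets. Levin [14] recently proved a nearly matching lower bound for randomized algorithms. If every item lies in at most $f$ sets, the fractional ratio is $O(\log f)$ already in $\mathcal M_1$ [6]. Large frequencies are therefore unavoidable in our lower bounds.

Model $\mathcal M_r$ is a covering version of the online-LOCAL model [1,2], which can simulate distributed (LOCAL) and sequential local (SLOCAL) algorithms. Ghaffari, Kuhn and Maus [9] obtain $(1+\varepsilon)$-approximations in SLOCAL with radius polynomial in $(\log n)/\varepsilon$. Our radii do not depend on $n$.

The closest earlier lower bound is that of Kuhn, Moscibroda and Wattenhofer [13]: $k$ distributed rounds cannot approximate vertex cover better than $\Omega(\Delta^{1/(k+1)}/k)$. It extends to quantum algorithms [5]. It does not extend to on-line algorithms, which achieve ratio 2 for vertex cover. We know of no earlier lower bound polynomial in $\Delta$ for on-line algorithms with an arbitrary fixed radius.

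Several ingredients come from elsewhere. The integral algorithm is the threshold greedy method used for streams by Chakrabarti and Wirth [7], with its passes run on nested balls as in [9]. The fractional algorithm adds the usual exponential prices [6,15]. Random sequences like that of Lemma 1 appear in [10,12]. The function $\varphi$ comes from a martingale inequality of Harremoës [11], which suggested the process in Section 3.4. Our proofs are self-contained apart from textbook results.

Section 3 contains the lower bounds, Section 4 the algorithms and the resulting tight bounds, and Section 5 some open questions.

## 3. Lower Bounds in Model $\mathcal M_{2k+1}$

We reduce the construction of a hard instance to the design of one set of the optimal cover. We call such a design a plan.

### 3.1. *Plans*

Fix integers $q\ge2$ and $D\ge1$, and put $\ell=kD+1$. A *word* is a sequence $a=(a_0,\dots,a_{kD})\in\mathbb Z_q^\ell$. Position $jD$ is *fence* $j$, for $0\le j\le k$. A *reward* is a function $Y\ge0$ on words, and $\bar Y$ denotes its average.

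A *plan* has steps $1,\dots,L$, cut into consecutive *stages* $0,\dots,k$, and at most $\Delta$ *members*. A member $x$ moves at $\ell$ of the steps,
$$s_0(x)<\dots<s_{kD}(x),\qquad\text{with } s_{jD}(x)\text{ in stage } j .$$
For each of these steps $s$ it has an *offset* function $o_{x,s}:\mathbb Z_q^{s-1}\to\mathbb Z_q$.

In a *run*, independent uniform symbols $\xi_1,\dots,\xi_L\in\mathbb Z_q$ are drawn. A member that moves at step $s$ appends $\xi_s+o_{x,s}(\xi_1,\dots,\xi_{s-1})$ to its word. Each member thus writes a uniformly random word, and the offsets only decide how the words are correlated.

The *reference run* is the one in which every $\xi_s$ is 0. In it, each member writes its *reference word*. In any run, let $\delta$ be the first step with $\xi_\delta\ne0$, or $L+1$ if there is none. A member is *present* if $s_0(x)\le\delta$.

Let $Z_s$ be the total reward of the present members whose last move is at step $s$ or later. The plan is *$H$-safe* if, in every run,
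$$\mathbf E[Z_s\mid\xi_1,\dots,\xi_s]\le H\qquad\text{for every step } s\text{ of stage } k. \tag{1}$$

A *random plan* takes finitely many values, with rational probabilities. For rational $N>0$, it has *size* $N$ if, for every word $a$, the expected number of members with reference word $a$ is at least $Nq^{-\ell}$.

Members will become items, and rewards will become dual variables. The optimum knows the future and picks sets that follow their reference run, each worth at least $N\bar Y$ on average. By (1), a set bought on-line is worth at most $H$ in expectation.

### 3.2. *From plans to instances*

An item will carry the times at which it moves. The next lemma ensures that these times do not betray its role in a plan. For an increasing tuple $t=(t_1,\dots,t_L)$ and $I\subseteq\{1,\dots,L\}$, let $t_I$ be the subtuple indexed by $I$.

**Lemma 1** *For all $\ell\le L$ and $\varepsilon>0$, there are an integer $T$, a rational distribution $\nu$ on increasing $L$-tuples from $\{1,\dots,T\}$, and a rational measure $\mu$ of total mass at least $1-\varepsilon$ on increasing $\ell$-tuples, such that*
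$$\Pr_{t\sim\nu}[t_I=u]\ge\mu(u)\qquad\text{for all } u\text{ and all } I\text{ of size }\ell .$$

**Proof.** Consider the following zero-sum game. The first player picks $t$. The second picks a map $\chi$ from $\ell$-tuples to index sets of size $\ell$. The first player gains the number of sets $I$ with $\chi(t_I)=I$.

Fix a mixed strategy of the second player and put $p_I(u)=\Pr[\chi(u)=I]$, so that $\sum_Ip_I(u)=1$. Colour $u$ by the vector $(p_I(u))_I$, rounded down to multiples of $\varepsilon/\binom L\ell$. The number of colours is bounded independently of $T$. For large $T$, Ramsey's theorem gives a tuple $t$ all of whose $\ell$-subtuples have the same colour. It gains $\sum_Ip_I(t_I)\ge1-\varepsilon$.

By the minimax theorem, some rational $\nu$ gains at least $1-\varepsilon$ against every $\chi$. Its least gain is $\sum_u\min_I\Pr_\nu[t_I=u]$. Take $\mu(u)=\min_I\Pr_\nu[t_I=u]$. ■

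**Proposition 1** *Suppose there is a random plan of size $N$ all of whose values are $H$-safe. Then every randomized fractional algorithm for $\mathcal M_{2k+1}$ has competitive ratio at least $N\bar Y/H$, even if it knows the ground set and the arrival order in advance.*

**Proof.** Append idle steps so that all the plans have the same length $L$, and apply Lemma 1. We define one instance for each $\omega\in\mathbb Z_q^T$ and choose $\omega$ uniformly. Write $\omega_{<t}$ for its first $t-1$ symbols.

*The items.* For an increasing tuple $u=(u_0,\dots,u_{kD})$, let $\Psi_u$ be the set of all tuples $\psi$ of functions $\psi_i:\mathbb Z_q^{u_i-1}\to\mathbb Z_q$. The ground set contains $K\mu(u)/|\Psi_u|$ copies of each pair $(u,\psi)$. Here $K$ is a positive integer that clears all denominators in this proof.

We call $u_0$ the *start* of the item and $u_{kD}$ its *deadline*. Items arrive in order of deadline, with ties broken in a fixed way. The word of the item in $\omega$ is given by
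$$a_i=\omega_{u_i}+\psi_i(\omega_{<u_i}).$$
This word is uniformly distributed. Writing $Y_e$ for the reward of the word of item $e$, we get
$$\mathbf E\sum_{e\in C}Y_e\ge(1-\varepsilon)K\bar Y. \tag{2}$$

*The sets.* Take a value $P$ of the random plan, an increasing $L$-tuple $t$, and functions $g_s:\mathbb Z_q^{t_s-1}\to\mathbb Z_q$ for $1\le s\le L$. They turn $\omega$ into a run of $P$:
$$\xi_s=\omega_{t_s}+g_s(\omega_{<t_s}).$$
Each $\xi_s$ is uniform given $\omega_{<t_s}$. A member $x$ with steps $s_0,\dots,s_{kD}$ *represents* the pair $(u,\psi)$ defined by
$$u_i=t_{s_i},\qquad\psi_i(h)=g_{s_i}(h)+o_{x,s_i}\bigl(\xi_1(h),\dots,\xi_{s_i-1}(h)\bigr). \tag{3}$$
Here $\xi_1(h),\dots,\xi_{s_i-1}(h)$ are computed from the prefix $h$. For every $\omega$, the word of $(u,\psi)$ is the word that $x$ writes.

A *name* consists of $(P,t,g)$ together with a choice, for each member, of one copy of the pair it represents. Members whose pair has no copies are skipped. In the instance $\omega$, the set with this name contains the copies chosen for the present members. It has at most $\Delta$ items.

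*What the algorithm sees.* The presence of a member depends only on the steps before its first move. Hence the list of names of the sets containing $(u,\psi)$ is determined by $\omega_{<u_0}$.

If items with tuples $u$ and $u'$ lie in a common set, the order of the stages gives $u'_{(j-1)D}<u_{jD}$ for $1\le j\le k$. Applying this at most $k$ times, we see that every item within distance $2k$ of $e$ starts before the deadline $d$ of $e$. The ball of radius $2k+1$ around $e$ is therefore determined by the lists of the items that start before $d$, and so by $\omega_{<d}$.

*The cost of the algorithm.* Fix its random bits. Let $z_S(d)$ be the amount of $S$ bought once all items with deadline at most $d$ have been served. We have just seen that it is determined by $\omega_{<d}$. Writing $d(e)$ for the deadline of $e$, feasibility gives
$$\sum_eY_e\le\sum_S\sum_{e\in S}Y_e\,z_S(d(e)). \tag{4}$$

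Fix a name $S$, with plan $P$ and times $t$. For each step $s$ of stage $k$, let $\zeta_s=z_S(t_s)-z_S(t_{s-1})$, except that $\zeta_s=z_S(t_s)$ at the first step of the stage. The inner sum in (4) is at most $\sum_s\zeta_sZ_s$.

The symbols $\omega_1,\dots,\omega_{t_s}$ determine $\zeta_s$ and $\xi_1,\dots,\xi_s$, and they leave the rest of the run independent and uniform. So (1) gives $\mathbf E[\zeta_sZ_s]\le H\,\mathbf E\zeta_s$. Summing over $s$ and $S$ and using (2), we find that the expected cost is at least $(1-\varepsilon)K\bar Y/H$.

*The optimum.* Fix $\omega$. Draw $P$ from the random plan and, independently, $t$ from $\nu$. Then draw $g$ uniformly subject to $\xi_s=0$ for all $s$. This condition fixes the single value $g_s(\omega_{<t_s})$ of each $g_s$. All other values are independent and uniform, and all members are present.

Condition on $P$ and $t$, and consider a member with reference word $a$. The functions $g_1,\dots,g_{s_i-1}$ determine $\psi_0,\dots,\psi_{i-1}$ and the offset term in (3). Given them, $\psi_i$ is uniform among the functions with $\omega_{u_i}+\psi_i(\omega_{<u_i})=a_i$. So $\psi$ is uniform among the tuples whose word in $\omega$ is $a$. These form a fraction $q^{-\ell}$ of $\Psi_u$.

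By Lemma 1 and the definition of size, the expected number of members representing any given $(u,\psi)$ is at least
$$Nq^{-\ell}\cdot\mu(u)\cdot\frac{q^\ell}{|\Psi_u|}=\frac{N\mu(u)}{|\Psi_u|}.$$
Take a list of $K/N$ triples $(P,t,g)$ with exactly the frequencies of this distribution. Each pair is represented at least as many times as it has copies, so the copies can be chosen to cover all of $C$. Thus the instance is feasible and $\mathrm{opt}\le K/N$, for every $\omega$.

Averaging over the random bits, some $\omega$ forces ratio at least $(1-\varepsilon)N\bar Y/H$. As $\varepsilon$ is arbitrary, the claim follows. ■

In both plans below, offsets at steps $s\le\delta$ equal the symbols of prescribed reference words. We then specify the offsets at steps $s>\delta$. This is legitimate, because $\xi_1,\dots,\xi_{s-1}$ determine whether $s\le\delta$.

### 3.3. *A lower bound for every radius*

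**Theorem 1** *For all $k\ge1$ and $\Delta\ge2$, every randomized algorithm for $\mathcal M_{2k+1}$, fractional or integral, has competitive ratio at least $\Delta^{1/(k+1)}/162$ on unweighted instances with sets of size at most $\Delta$.*

**Proof.** We may assume $\Delta^{1/(k+1)}\ge8$. Let $q=\lfloor\Delta^{1/(k+1)}/4\rfloor$, so that $q\ge2$ and $q\ge\Delta^{1/(k+1)}/6$. We construct a 27-safe random plan with $N\bar Y\ge q$.

*The reward.* Let $D=q+2$. The $q+1$ positions between fences $j-1$ and $j$ form *test* $j$. A word passes the test if the first $q$ of these symbols are nonzero and the last is zero. This has probability
$$\pi=\frac{(1-1/q)^q}{q},\qquad\frac1{4q}\le\pi\le\frac12 .$$
The reward is 1 if all $k$ tests are passed and 0 otherwise, so $\bar Y=\pi^k$. The *type* $\tau\in\{0,\dots,k\}$ of a word is the number of tests that it passes before its first failure.

*The members.* Let $n_0=\lceil\pi^{-k}\rceil$, so that $1\le n_0\pi^k\le2$ and $n_0\le(4q)^k$. Sort the words by type and, within each type $\tau<k$, by the last symbol of test $\tau+1$. Lay them out in this order as equal subintervals of $[0,1)$. Select the words at the points $(\theta+i)/n_0$, $0\le i<n_0$, where $\theta$ is uniform in $[0,1)$.

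Each word is selected $n_0q^{-\ell}$ times in expectation. Moreover, every sample has the following two properties.

- (A) At most $n_0\pi^\tau+1$ of its words have type $\tau$.
- (B) For $\tau<k$, at most $n_0\pi^\tau/q+1$ of these share any given last symbol of test $\tau+1$.

The reference words of the members are $q$ copies of the sample. The random plan then has size $N=qn_0\le\Delta$, and $N\bar Y\ge q$. *Batch* $(\tau,m)$ consists of the members of copy $m\in\{1,\dots,q\}$ whose reference word has type $\tau$. The members of a batch always move together.

*The schedule.* Stage $j$ contains $2q+1$ special steps $\sigma_1<\dots<\sigma_{2q+1}$ and is arranged as follows. The nonexistent tests $0$ and $k+1$ are skipped.

1. Batch $(j,m)$ writes test $j$ at steps $\sigma_m,\dots,\sigma_{m+q}$. It then writes fence $j$ and test $j+1$ at steps strictly between $\sigma_{m+q}$ and $\sigma_{m+q+1}$.
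2. The batches of type greater than $j$ write test $j$ at steps $\sigma_{q+1},\dots,\sigma_{2q+1}$, and then fence $j$.
3. Finally, the batches of type less than $j$ write fence $j$ and test $j+1$.

Every member thus writes its positions in order, and writes fence $j$ in stage $j$.

The *turn* of batch $(\tau,m)$ is the interval from step $\sigma_{m+q}$ of stage $\tau$ to the last move of the batch in that stage. For $\tau=0$, the turn begins instead at the first move of the batch. The turns are disjoint and occur in lexicographic order of $(\tau,m)$.

*The offsets after $\delta$.* A batch of type $\tau$ uses offset 0 at the fences and in tests $1,\dots,\tau$. In later tests it is *balanced*: those of its members that can still earn reward 1 are spread as evenly as possible over the $q$ offsets.

If there are $M$ such members, between $\lfloor M/q\rfloor$ and $\lceil M/q\rceil$ of them write 0. So at most $(1-1/q)M+1$ survive one of the first $q$ positions of a test, and at most $M/q+1$ survive the last position. A fully balanced test therefore leaves at most $\pi M+2$ members. Since $\pi\le1/2$, a sequence of $i$ such tests leaves at most
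$$\pi^iM+4. \tag{5}$$

*Safety.* Fix a run, and call a present member with reward 1 a *winner*. There are three kinds of batches.

(i) *The turn ends before $\delta$.* If $\tau<k$, the batch has failed test $\tau+1$, as in the reference run. If $\tau=k$, it has at most 3 members by (A), and their last move precedes $\delta$.

(ii) *The turn contains $\delta$.* There is at most one such batch, and it has at most 3 members if $\tau=k$. Suppose $\tau<k$. If $\delta$ is the last step of its test $\tau+1$, all members that pass have reference symbol $-\xi_\delta$ there, and (B) applies. Otherwise that step is balanced, and (A) applies. In both cases at most $n_0\pi^\tau/q+2$ members survive the test. By (5), the number of winners is at most
$$\frac{n_0\pi^k}{q\pi}+2+4\le14 .$$

(iii) *The turn begins after $\delta$.* If $\tau=0$, the batch is absent. Otherwise let $s$ be the first step of its turn. At this step the batch writes the last symbol of test $\tau$ with offset 0, so it needs $\xi_s=0$. At the same step, every batch with a later turn writes one of the first $q$ symbols of test $\tau$ with offset 0, and needs $\xi_s\ne0$. Hence at most one batch of this kind has winners. By (A) and (5), it has at most $n_0\pi^k+1+4\le7$.

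The batches of type $k$ make their last moves at distinct steps. It follows that
$$Z_s\le21+3\max(0,\delta-s).$$
Given $\xi_1,\dots,\xi_s$, the expectation of $\max(0,\delta-s)$ is at most $\sum_{i\ge0}q^{-i}\le2$. The plan is thus 27-safe, and Proposition 1 gives ratio at least $q/27$. ■

### 3.4. *A sharp lower bound for logarithmic radius*

The tests above lose a constant factor in set size between consecutive fences. To avoid this loss, we replace them by a value that falls slowly and then jumps.

**Theorem 2** *Fix $\beta>1$ and $0<\kappa<1/\varphi(\beta)$, and let $k=\lfloor\kappa\ln\Delta\rfloor$. As $\Delta\to\infty$, every randomized fractional algorithm for $\mathcal M_{2k+1}$ has competitive ratio at least $\beta-o(1)$ on unweighted instances with sets of size at most $\Delta$.*

**Proof.** Fix $0<\eta\le1/2$. The integers $q>\beta$ and $D$ chosen below depend only on $\beta$, $\kappa$ and $\eta$. Put
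$$\gamma=\frac{q-\beta}{q-1},\qquad B=\lceil\beta/\eta\rceil,\qquad n_0=\lfloor\Delta/B\rfloor,\qquad A=k^2,\qquad v_0=A/n_0 .$$

*The reward.* Call the positions strictly between fences $j-1$ and $j$ *window* $j$. The value $V$ of a word starts at $v_0$ and changes as the word is written. In each window, every symbol before the first zero multiplies $V$ by $\gamma<1$, and the first zero multiplies it by $\beta$. If the window has no zero, all its symbols multiply $V$ by $\gamma$. We call these symbols *decisive*. All other symbols leave $V$ unchanged.

Since $\beta+(q-1)\gamma=q$, the value of a uniform word is a martingale. The factors $G$ contributed by the windows are independent and identically distributed, with mean 1.

Let $\tilde{\Pr}$ be the distribution on words whose density is the final value divided by $v_0$. Under it the windows remain independent, and a decisive symbol is zero with probability $\beta/q$. The mean of $\ln G$ under $\tilde{\Pr}$ is $h=\mathbf E[G\ln G]\ge0$. As $D\to\infty$,
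$$h\to\ln\beta+(q/\beta-1)\ln\gamma ,$$
and this limit tends to $\varphi(\beta)$ as $q\to\infty$. Choose $q$ and then $D$ so that
$$\kappa h<1\qquad\text{and}\qquad(1-\beta/q)^{D-1}\le\eta .$$

Let $W$ equal $V$ as long as $V$ has never exceeded 1, and 0 from then on. This is a supermartingale with values in $[0,1]$. The reward $Y$ is the final value of $W$. Hence $\bar Y=v_0\,\tilde{\Pr}[\max V\le1]$.

The maximum of $V$ is attained at a fence. By Kolmogorov's inequality, with $\tilde{\Pr}$-probability $1-o(1)$ its logarithm is at most $\ln v_0+kh+k^{2/3}$. This is negative for large $\Delta$, because $v_0=\Delta^{-1+o(1)}$ and $\kappa h<1$. Therefore
$$\bar Y=(1-o(1))\,v_0. \tag{6}$$

*The members.* The *resting point* of a word in window $j$ lies just before the first zero of the window, or just before fence $j$ if there is no zero. The value there is $1/\beta$ times the value at fence $j$ in the first case, and equal to it in the second. The second case has $\tilde{\Pr}$-probability at most $\eta$. So the expected value at the resting point is at most $v_0(1/\beta+\eta)$, and also at most $v_0$.

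Take $B$ batches of $n_0$ members each, with independent uniform reference words. Call the sample *good* if, for every batch and every $j$,
$$\sum W\le A(1+\eta)\ \text{ at fence } j,\qquad\sum W\le A(1/\beta+2\eta)\ \text{ at the resting points of window } j, \tag{7}$$
where the sums run over the reference words of the batch.

Each sum has independent terms in $[0,1]$ and mean at most $A$, so its variance is at most $A$. Condition on the word of any one member, which contributes at most 1 to a sum. By Chebyshev's inequality, the sample then fails to be good with probability at most
$$\frac{B(2k+1)A}{(\eta A-1)^2}=o(1).$$
If the sample is not good, we use a plan with no members. The resulting random plan has size $N=(1-o(1))Bn_0$. By (6),
$$N\bar Y=(1-o(1))\,BA. \tag{8}$$

*The schedule.* In stage $j$ the batches move one after another, each in its own block of $2D$ steps. Starting at the first step of the block, each member advances from the resting point of its reference word in window $j$ to that in window $j+1$. In stage 0 it starts from the beginning of the word, and in stage $k$ it goes to the end. It thus writes fence $j$ in stage $j$. The number of steps is $L=2DB(k+1)=o(A)$.

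*The offsets after $\delta$.* At each step, consider the present members that are about to write a decisive symbol, and let $U$ be the sum of their current values $W$. Split them into $q$ classes, each of total at most $U/q+1$. Adding each member in turn to the lightest class achieves this. Give the classes distinct offsets, and give all other members offset 0.

Exactly one class writes 0. The total of these members therefore becomes at most
$$\gamma U+(\beta-\gamma)(U/q+1)\le U+\beta. \tag{9}$$

*Safety.* We bound the sum of $W$ over the present members that have started.

Before step $\delta$, all members follow their reference words. By (7), a resting batch contributes at most $A(1/\beta+2\eta)$. During its move in stage $j$, the value $W$ of a member is at most the larger of its values at the preceding resting point, if any, and at fence $j$. So the moving batch contributes at most $4A$.

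Step $\delta$ multiplies the contribution of the moving batch by at most $\beta$. The sum is then at most
$$BA(1/\beta+2\eta)+4\beta A\le BA(1/\beta+6\eta).$$
Members that start later are absent, and by (9) each later step adds at most $\beta$.

In stage $k$ every member has started, and its conditional expected reward is at most its current $W$. The plan is thus $H$-safe for
$$H=BA(1/\beta+6\eta)+\beta L=BA\bigl(1/\beta+6\eta+o(1)\bigr).$$
By (8) and Proposition 1, the ratio is at least $1/(1/\beta+6\eta)-o(1)$. Since $\eta$ is arbitrary, the theorem follows. ■

## 4. Algorithms for Model $\mathcal M_{2k}$

### 4.1. *Levels and prices*

We now allow weights. Let $c(x)$ be the least weight of a set containing $x$. Let $\Gamma_i(e)$ be the set of items within distance $2i$ of $e$ in the incidence graph.

Both algorithms follow one scheme, with a parameter $b>1$. Each item $x$ has a *level*, initially 0, and a *price* $y_x$. We write $y(S)=\sum_{x\in S}y_x$. When $e$ arrives, the scheme performs rounds $0,\dots,k$.

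- **Round 0.** Every $x\in\Gamma_k(e)$ of level 0 receives level 1 and price $b\,c(x)/\Delta$.
- **Round $j$, for $1\le j\le k$.** Scan the sets that meet $\Gamma_{k-j}(e)$ and *repair* each set $S$ with $y(S)>w(S)$. Then move every $x\in\Gamma_{k-j}(e)$ of level $j$ to level $j+1$. If $j<k$, multiply its price by $b$. If $j=k$, so that $x=e$, *complete* the covering of $e$ with a cheapest set containing it, and set its price to 0.

A repair buys some amount of $S$ and lowers prices in $S$ so that $y(S)\le w(S)$. The two algorithms differ in how they do this. Repairs never raise prices, so one scan suffices.

Radius $2k$ shows $\Gamma_k(e)$ and the contents of all the scanned sets. This is enough for unit weights. For general weights, radius $2k+1$ also supplies $c(x)$ for $x\in\Gamma_k(e)$.

Let $p_j(x)$ be the price of $x$ just before it leaves level $j$. Let $R$ be the total amount by which repairs lower prices.

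**Lemma 2** $\displaystyle R+b\sum_xp_k(x)\le\bigl(b+k(b-1)\bigr)\,\mathrm{opt}^*.$

**Proof.** By induction on $j$, all items of $\Gamma_{k-j}(e)$ have level at least $j+1$ after round $j$.

Fix a set $S$ and $1\le j\le k$. Consider the first moment at which an item of $S$ is about to leave level $j$, say during the arrival of $e$. Then $S$ meets $\Gamma_{k-j}(e)$, so $S\subseteq\Gamma_{k-j+1}(e)$, and all its items have level exactly $j$. The set has just been scanned, so $y(S)\le w(S)$. Prices do not rise within a level, and hence
$$\sum_{x\in S}p_j(x)\le w(S).$$

Thus each $p_j$ is feasible for the dual of the covering linear program. So is $c/\Delta$. Each of these vectors therefore has sum at most $\mathrm{opt}^*$.

Following the price of $x$ from level 1 to level $k$, we see that repairs lower it by exactly
$$b\,c(x)/\Delta+(b-1)\sum_{j<k}p_j(x)-p_k(x).$$
Adding $b\,p_k(x)$ and summing over $x$ proves the lemma. ■

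### 4.2. *Algorithms* `TAKE-BY-LEVELS` *and* `SHARE-BY-LEVELS`

Algorithm `TAKE-BY-LEVELS` uses $b=\Delta^{1/(k+1)}$. It repairs a set by buying it and setting the prices of its items to 0.

**Proposition 2** *Algorithm `TAKE-BY-LEVELS` computes an integral cover with competitive ratio at most $1+(k+1)(\Delta^{1/(k+1)}-1)$. It works in $\mathcal M_{2k}$ for unit weights and in $\mathcal M_{2k+1}$ for arbitrary positive weights.*

**Proof.** The repairs cost at most $R$. If $e$ is still uncovered at its completion, its price has never been lowered. Then $p_k(e)=b^kc(e)/\Delta$, and the completion costs $c(e)=b\,p_k(e)$. Lemma 2 gives the claim. ■

For example, let $\Delta=10^6$. Radii 2, 4 and 10 give the bounds 1999, 298 and 55. As $k\to\infty$, the bound tends to the off-line greedy guarantee $1+\ln\Delta$, here about 14.8. At radius 2, the bound $\sqrt{2\Delta}$ of [4] is better by a constant factor.

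For the fractional algorithm `SHARE-BY-LEVELS`, let $\alpha>1$ be the unique solution of
$$\ln\alpha+k\,\varphi(\alpha)=\ln\Delta. \tag{10}$$
Put $b=\alpha$ and $\lambda=1+k(1-1/\alpha)$. To repair $S$, the algorithm increases $z_S$ by $\lambda^{-1}\ln(y(S)/w(S))$ and multiplies the prices in $S$ by $w(S)/y(S)$. A completion buys only the amount still missing.

**Theorem 3** *Algorithm `SHARE-BY-LEVELS` computes a fractional cover with competitive ratio at most the solution $\alpha$ of (10), and $\alpha\le\mathrm e\,\Delta^{1/(k+1)}$. It works in $\mathcal M_{2k}$ for unit weights and in $\mathcal M_{2k+1}$ for arbitrary positive weights.*

**Proof.** Since $w\ln(y/w)\le y-w$, the repairs cost at most $R/\lambda$.

Let $z$ be the coverage that $x$ has received from repairs before its completion. An increase of $z_S$ by $a$ in a repair multiplies the prices in $S$ by $\mathrm e^{-\lambda a}$, and all items of a scanned set have already received a price. Hence
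$$p_k(x)=\frac{\alpha^kc(x)}{\Delta}\,\mathrm e^{-\lambda z}.$$
Equation (10) is equivalent to $\mathrm e^{\lambda}=\mathrm e\,\alpha^{k+1}/\Delta$. Therefore
$$\lambda(1-z)=1+\ln\frac{\alpha\,p_k(x)}{c(x)}\le\frac{\alpha\,p_k(x)}{c(x)} .$$
So the completion of $x$ costs at most $\alpha\,p_k(x)/\lambda$.

By Lemma 2, the total cost is at most $\lambda^{-1}(\alpha+k(\alpha-1))\,\mathrm{opt}^*=\alpha\,\mathrm{opt}^*$. Finally, (10) gives $(k+1)\ln\alpha\le\ln\Delta+k$, which implies the last bound. ■

### 4.3. *Consequences and remarks*

The following corollaries concern unweighted instances with sets of size at most $\Delta$ and any number of items and sets. They hold for deterministic and for randomized algorithms. The first combines Theorems 1 and 3 with Proposition 2.

**Corollary 1** *Let $r\ge2$, $k=\lfloor r/2\rfloor$ and $\rho=\Delta^{1/(k+1)}$. The best fractional ratio in $\mathcal M_r$ lies between $\rho/162$ and $\mathrm e\rho$. The best integral ratio lies between $\rho/162$ and $(k+1)\rho$.*

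In particular, an extra round of names never improves the exponent, while an extra round of contents always does.

**Corollary 2** *For fixed $\alpha>1$ and $\Delta\to\infty$, the least radius that allows an $\alpha$-competitive fractional algorithm is $(2+o(1))\ln\Delta/\varphi(\alpha)$.*

**Proof.** Theorem 3 with $k=\lceil\ln\Delta/\varphi(\alpha)\rceil$ gives the upper bound. For the lower bound, take any $0<\kappa<1/\varphi(\alpha)$, choose $\beta>\alpha$ with $\kappa\varphi(\beta)<1$, and apply Theorem 2. ■

Since $\varphi(1+\varepsilon)=\varepsilon^2/2+O(\varepsilon^3)$, ratio $1+\varepsilon$ needs radius about $4\varepsilon^{-2}\ln\Delta$ for small fixed $\varepsilon$. The factor $\varepsilon^{-2}$, familiar from multiplicative-weights methods, is thus forced here by the available information.

**Corollary 3** *For fixed $a>1$, the least radius that allows an integral algorithm of ratio $(\ln\Delta)^a$ is $\Theta(\log\Delta/\log\log\Delta)$.*

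**Proof.** Theorem 1 requires $\Delta^{1/(k+1)}\le162(\ln\Delta)^a$. For large $\Delta$, Proposition 2 with $k=\lceil\ln\Delta/((a-1)\ln\ln\Delta)\rceil$ achieves the ratio. ■

The lower bounds carry over, with an additive constant in the radius, to SLOCAL and randomized online-LOCAL algorithms on the incidence graph. To simulate such an algorithm, present to it the sets containing $e$ when $e$ arrives.

Allowing an additive constant in the definition of the ratio does not help, since $K$ in Proposition 1 can be arbitrarily large. For even radii, repeated sets are not needed either. The content of every visible set is then known, so repetitions can be removed on-line.

## 5. Discussion

We have determined the best guarantee in terms of set size, up to a constant factor, for integral covers at every fixed radius $r\ge2$ and for fractional covers uniformly over all such radii. For fractional covers with any fixed ratio, we have also found the leading constant of the required radius. The algorithms keep only a level and a price for each item, besides the cover. The lower bounds show that randomization and complete memory of the past do not improve on them, within these margins.

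Two questions remain. First, our integral bounds differ by a factor of order $k$ when the radius grows. In particular, the least radius giving the off-line greedy ratio $O(\log\Delta)$ is only located between $\Omega(\log\Delta/\log\log\Delta)$ and $O(\log\Delta)$.

Second, Lemma 1 makes the hard instances extremely large compared with $\Delta$. Our lower bounds do not exclude better guarantees that also depend, however weakly, on the number of items or on their frequency. We have not tried to find the smallest instances on which they hold.

## References

[1] A. Akbari, N. Eslami, H. Lievonen, D. Melnyk, J. Särkijärvi, and J. Suomela. Locality in online, dynamic, sequential, and distributed graph algorithms. In *Proc. ICALP'23*, 2023.

[2] A. Akbari et al. Online locality meets distributed quantum computing. In *Proc. STOC'25*, 2025.

[3] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Comput.*, 39(2):361–370, 2009.

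[4] G. Ausiello, N. Bourgeois, T. Giannakos, and V. Th. Paschos. Greedy algorithms for on-line set-covering. *Algorithmic Oper. Res.*, 4:36–48, 2009.

[5] A. Balliu, C. Coupette, A. Cruciani, F. d'Amore, M. Equi, H. Lievonen, A. Modanese, D. Olivetti, and J. Suomela. New limits on distributed quantum advantage: dequantizing linear programs. arXiv:2506.07574, 2025.

[6] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 34(2):270–286, 2009.

[7] A. Chakrabarti and A. Wirth. Incidence geometries and the pass complexity of semi-streaming set cover. In *Proc. SODA'16*, 2016.

[8] V. Chvátal. A greedy heuristic for the set-covering problem. *Math. Oper. Res.*, 4:233–235, 1979.

[9] M. Ghaffari, F. Kuhn, and Y. Maus. On the complexity of local distributed graph problems. In *Proc. STOC'17*, 2017.

[10] N. Gravin, E. Sun, and Z. G. Tang. Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. In *Proc. FOCS'23*, 2023.

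[11] P. Harremoës. Some new maximal inequalities. *Statist. Probab. Lett.*, 78, 2008.

[12] S. K. Jakobsen, T. B. Sørensen, and V. Conitzer. Timeability of extensive-form games. In *Proc. ITCS'16*, 2016.

[13] F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: lower and upper bounds. *J. ACM*, 63(2), 2016.

[14] R. Levin. An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.20610, 2026.

[15] N. E. Young. Sequential and parallel algorithms for mixed packing and covering. In *Proc. FOCS'01*, 2001.
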